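# The Relation Between ν-SVM and C-SVM: A Complete Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract** Chang and Lin showed that ν-SVM and C-SVM have the same dual solutions when their parameters are matched, and that the matching ν is a continuous, nondecreasing, piecewise affine function of $1/C$. In this paper we determine exactly which functions occur. Two more conditions are necessary: the running mean of the function is concave, and any value it keeps on an interval is rational. We prove that these conditions are also sufficient, and that the linear kernel in three dimensions already produces every such function. Two dimensions are not enough. We also characterize the functions produced by data on the line, by data in the plane, and by positive definite kernel matrices.

## 1 Introduction

Support vector classification has two standard parameterizations. Let $\mathbf x_1,\dots,\mathbf x_l$ be training vectors, not necessarily distinct, with labels $y_i\in\{1,-1\}$, and assume that both labels occur. For a kernel $K(\mathbf x,\mathbf x')=\phi(\mathbf x)^T\phi(\mathbf x')$, put $Q_{ij}=y_iy_jK(\mathbf x_i,\mathbf x_j)$, and write $\mathbf e=[1,\dots,1]^T$. The ν-SVM of Schölkopf et al. (2000) has the dual

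$$
(D_\nu)\qquad \min\ \tfrac12\boldsymbol\alpha^T\mathbf Q\boldsymbol\alpha,\qquad
\mathbf y^T\boldsymbol\alpha=0,\quad \mathbf e^T\boldsymbol\alpha\ge\nu,\quad 0\le\alpha_i\le 1/l .
$$

With $\rho=1/(Cl)$, the scaled dual of C-SVM is

$$
(D'_C)\qquad \min\ \tfrac12\boldsymbol\alpha^T\mathbf Q\boldsymbol\alpha-\rho\,\mathbf e^T\boldsymbol\alpha,\qquad
\mathbf y^T\boldsymbol\alpha=0,\quad 0\le\alpha_i\le 1/l .
$$

The following facts are due to Chang and Lin (2001, Lemmas 2 and 4, Theorems 3, 5 and 6). All optimal solutions of $(D'_C)$ have the same sum $\mathbf e^T\boldsymbol\alpha$, which we denote by $N(\rho)$. The function $N$ is continuous, nondecreasing and piecewise affine with finitely many pieces. Its limit $\nu^*=N(\infty)$ equals $\nu_{max}$, which is $2/l$ times the size of the smaller class. Put $\nu_*=N(0+)$. Their main result, Theorem 5, says that $(D_\nu)$ is infeasible for $\nu>\nu^*$ and has value zero for $\nu\le\nu_*$. For the remaining ν, it has the same solutions as $(D'_C)$ for one $C$ or an interval of $C$, namely those with $N(\rho)=\nu$. We call $N$ the *curve* of the training set.

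This relation was later carried over to regression (Chang and Lin 2002) and to class-dependent penalties (Chew and Lim 2009; Davenport et al. 2010). Pinsky (2026) interprets it as an equivalence of thermodynamic ensembles. For given data, the curve can be computed by path following (Hastie et al. 2004), and the solution at extreme values of $C$ is studied in (Carmichael and Marron 2017). The closest earlier construction is that of Gärtner et al. (2012), who design data whose solution path has exponentially many bends. To our knowledge, the set of possible curves has not been determined.

We determine this set. Let $B_1,B_2,\dots$ be the successive slopes of $N$ and $\rho_1<\rho_2<\cdots$ its breakpoints. In Section 2 we show that

$$
\sum_{j<k}(B_j-B_{j+1})\rho_j^2\ge0\quad\text{for every }k,
$$

and that an interval of $C$ can correspond to one ν only if $\nu l/2$ is an integer. These two restrictions are elementary, and their ingredients are known. The first is equivalent to concavity of the regularized risk in the regularization parameter (see Steinwart and Christmann 2008, Chapter 5). The second uses the kind of counting argument by which Burges and Crisp (2000) study uniqueness of the threshold.

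The main result (Theorem 1) is that there are no other restrictions. Section 3 gives a method for building data from a prescribed curve. Section 4 carries it out in dimensions one, two and three, with a necessary and sufficient condition for each. The difficulty is that all points have the same weight $1/l$, while the prescribed curve may bend at irrational values of ν. Section 5 solves the problem for positive definite $\mathbf Q$ and the RBF kernel. Section 6 lists what remains open.

Our question is modeled on the description of all GMRES convergence curves by Greenbaum et al. (1996). Inverse results are also known for parametric programs whose constraints can be chosen freely (Hempel et al. 2015). Here the constraints are fixed and only the data may vary. Throughout we use the nearest point view of $(D_\nu)$ from (Crisp and Burges 2000; Bennett and Bredensteiner 2000).

## 2 Restrictions on the Relation Between ν and C

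Call $N:(0,\infty)\to(0,1]$ a *candidate* if it is continuous and nondecreasing and

$$
N(\rho)=A_k+B_k\rho\quad\text{for }\rho_{k-1}<\rho<\rho_k,\qquad k=1,\dots,m,
$$

where $0=\rho_0<\dots<\rho_m=\infty$ and $B_k\ne B_{k+1}$. Necessarily $B_m=0$. Put $\nu_*=N(0+)$, $\nu^*=A_m$, and

$$
S_k=\sum_{j<k}(B_j-B_{j+1})\rho_j^2,\qquad k=1,\dots,m. \tag{2.1}
$$

Piece $k$ is *flat* if $B_k=0$. If $B_k>0$, it is *straight* when $S_k=0$ and *curved* when $S_k>0$.

**Definition 1** *A candidate is admissible if $S_k\ge0$ for all $k$ and $A_k$ is rational for every flat piece.*

The words straight and curved refer to the graph of the function $r$ defined by

$$
P(\nu)=\inf\{\rho>0: N(\rho)\ge\nu\},\qquad r(\nu)=\Big(2\int_0^\nu P\Big)^{1/2},\qquad 0\le\nu\le\nu^* .
$$

This function vanishes exactly on $[0,\nu_*]$.

**Lemma 1** *Let $N$ be a candidate. Then $N(\rho)$ is the unique minimizer of $r(\nu)^2/2-\rho\nu$ on $[0,\nu^*]$, and on piece $k$*

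$$
r(N(\rho))^2=B_k\rho^2+S_k . \tag{2.2}
$$

*The following are equivalent: (i) all $S_k\ge0$; (ii) $r$ is convex; (iii) the running mean $\rho^{-1}\int_0^\rho N$ is concave.*

**Proof.** We have $P(\nu)<\rho$ for $\nu<N(\rho)$ and $P(\nu)>\rho$ for $\nu>N(\rho)$, which gives the first claim. Both sides of (2.2) are continuous on $(0,\infty)$, tend to zero at $0$, and have derivative $2B_k\rho$ inside piece $k$. Hence they agree.

If $B_k=0$, then $S_k\ge0$ by (2.2). If $B_k>0$, then on the image of the piece

$$
r(\nu)^2=(\nu-A_k)^2/B_k+S_k,\qquad r''=S_k/(B_kr^3). \tag{2.3}
$$

Where $r>0$, the derivative $r'=P/r$ can only jump upward. The same is true at $\nu_*$, because $r\ge0$ and $r$ vanishes to its left. So (i) and (ii) are equivalent.

Differentiation shows that $\int_0^\rho N=\rho N(\rho)-r(N(\rho))^2/2$. The running mean is therefore $A_k+B_k\rho/2-S_k/(2\rho)$ on piece $k$. It is continuously differentiable, so (i) and (iii) are equivalent. □

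For a training set, let

$$
Z(\nu)=\Big\{\sum_i\alpha_iy_i\phi(\mathbf x_i):\ \mathbf y^T\boldsymbol\alpha=0,\ \mathbf e^T\boldsymbol\alpha=\nu,\ 0\le\alpha_i\le1/l\Big\},\qquad 0\le\nu\le\nu_{max},
$$

and let $R(\nu)$ be the smallest norm of a point of $Z(\nu)$. We write $h=2/l$ and call $h\mathbb Z$ the *grid*.

**Lemma 2** *A training set has a given candidate $N$ as its curve if and only if $\nu_{max}=\nu^*$ and $R=r$. Every curve is admissible, and the values of its flat pieces lie on the grid.*

**Proof.** The function $R$ is convex and lower semicontinuous on a compact interval, hence continuous, and $R(0)=0$. The value of the curve at ρ is the minimizer of $R(\nu)^2/2-\rho\nu$. It is positive because $R(\nu)=O(\nu)$. Thus the curve is a candidate, and it equals $N$ if $\nu_{max}=\nu^*$ and $R=r$, by Lemma 1.

Conversely, let the curve be $N$. Then $\nu_{max}=\nu^*$. If $R^2/2$ has derivative $t$ at an interior point ν, then $N(\rho)<\nu$ for $\rho<t$ and $N(\rho)>\nu$ for $\rho>t$. So $t=P(\nu)$, and integration gives $R=r$. By Lemma 1, all $S_k\ge0$.

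Suppose that a flat piece has a value ν off the grid. A vector $\boldsymbol\alpha$ attaining $R(\nu)$ solves $(D'_C)$ for every ρ in that piece. Its sum over each class is $\nu/2$, which is not a multiple of $1/l$. So there are $\alpha_i,\alpha_j\in(0,1/l)$ with $y_i=1$ and $y_j=-1$. Their KKT conditions are $(\mathbf Q\boldsymbol\alpha)_i+b=\rho$ and $(\mathbf Q\boldsymbol\alpha)_j-b=\rho$. Adding them determines ρ, a contradiction. □

Special kinds of data obey further restrictions.

**Lemma 3** *Let $N$ be the curve of a training set.*

*(a) For the linear kernel in $\mathbb R$, no piece is curved.*

*(b) For the linear kernel in $\mathbb R^2$, if pieces $k$ and $k+1$ are both curved, then $N(\rho_k)$ lies on the grid.*

*(c) If $\mathbf Q$ is positive definite, then $\nu_*=0$ and $S_k>0$ for all $k\ge2$.*

**Proof.** (a) Here $R$ is the value of a parametric linear program, so it is piecewise affine. The claim follows from (2.3).

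(b) Suppose that $\hat\nu=N(\rho_k)$ is interior to a grid cell $I=[jh,(j+1)h]$. For a unit vector $\mathbf u$, we can minimize $\mathbf u^T\mathbf w$ over $Z(\nu)$ by distributing the weight $\nu/2$ in each class in increasing order of $y_i\mathbf u^T\mathbf x_i$. For $\nu\in I$ this gives a minimizer $\mathbf a+\nu\mathbf b$, where the pair $(\mathbf a,\mathbf b)$ depends on $\mathbf u$ and belongs to a finite list. Call $\mathbf u$ generic if it is orthogonal to no nonzero difference of training vectors. The minimizer is then unique. In the plane, only finitely many unit vectors are not generic.

Let $\mathbf w(\nu)$ be the point of smallest norm in $Z(\nu)$, and put $\mathbf u(\nu)=\mathbf w(\nu)/r(\nu)$. Then $\mathbf w(\nu)$ minimizes $\mathbf u(\nu)^T\mathbf w$ over $Z(\nu)$. If $\mathbf u(\nu)$ had the same value at two points of $I$, then $r$ would touch an affine minorant at both. As $r$ is strictly convex near $\hat\nu$, the vector $\mathbf u(\nu)$ is generic for all but finitely many ν near $\hat\nu$.

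Hence there are pairs $(\mathbf a,\mathbf b)$ and $(\mathbf a',\mathbf b')$, belonging to generic vectors, such that $\mathbf w(\nu)=\mathbf a+\nu\mathbf b$ along a sequence $\nu\uparrow\hat\nu$ and $\mathbf w(\nu)=\mathbf a'+\nu\mathbf b'$ along a sequence $\nu\downarrow\hat\nu$. By (2.3), $\|\mathbf b\|^2=1/B_k$ and $\|\mathbf b'\|^2=1/B_{k+1}$. At $\hat\nu$ both expressions give the point of smallest norm in $Z(\hat\nu)$, so they agree there.

Take a generic $\mathbf u$ with the pair $(\mathbf a,\mathbf b)$. The affine function $\mathbf u^T(\mathbf a'+\nu\mathbf b'-\mathbf a-\nu\mathbf b)$ is nonnegative on $I$ and vanishes at an interior point, so it vanishes on $I$. Uniqueness of the minimizer gives $\mathbf b=\mathbf b'$, contradicting $B_k\neq B_{k+1}$.

(c) We have $R(\nu)>0$ for $\nu>0$. So $\nu_*=0$, and (2.2) gives $S_k>0$ on flat pieces. Suppose that a piece $k\ge2$ is straight, with image $[\nu_1,\nu_2]$, where $\nu_1>0$. Let $\mathbf w_1,\mathbf w_2$ be the points of smallest norm at $\nu_1,\nu_2$. Since $r$ is affine between them, $\|\mathbf w_1+\mathbf w_2\|\ge\|\mathbf w_1\|+\|\mathbf w_2\|$. Thus $\mathbf w_2=c\mathbf w_1$ for some $c>0$. The feature vectors are linearly independent, so $\boldsymbol\alpha_2=c\boldsymbol\alpha_1$ and $\nu_2=c\nu_1$. Hence $r(\nu_1)/\nu_1=r(\nu_2)/\nu_2$. By convexity $r$ is linear on $[0,\nu_2]$, which contradicts $k\ge2$. □

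## 3 A Construction of Training Data

A constant admissible function is obtained by placing all points at the origin, with suitable class sizes. From now on, fix a nonconstant admissible $N$ and an $l$ for which its flat values lie on the grid. We will draw a polygonal path $\mathbf w(\nu)$ of norm $r(\nu)$ and read the data from its velocities.

Call $0$, $\nu_*$ and $N(\rho_1),\dots,N(\rho_{m-1})$ the *knots*. They divide $[\nu_*,\nu^*]$ into closed *segments*, one for each straight or curved piece. On the segment of piece $k$ put

$$
\sigma=B_k^{-1/2},\qquad s=r',\qquad p=\sqrt{\sigma^2-s^2},\qquad \theta=\arccos(s/\sigma),
$$

with one-sided values at its ends. On $[0,\nu_*]$ put $\sigma=0$. The function $s$ is positive and nondecreasing on $(\nu_*,\nu^*]$.

On a straight segment, $s=\sigma$ and $p=0$. The first segment is straight, since $S_1=0$ and $B_1=0$ would give $S_2<0$. On a curved segment, (2.3) gives

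$$
p=\sigma\sqrt{S_k}/r>0,\qquad s'=p^2/r,\qquad \theta'=-p/r. \tag{3.1}
$$

A knot off the grid is either $\nu_*$ or the junction of two consecutive nonflat pieces. So σ differs on its two sides, and $s$ is continuous there unless the knot is $\nu_*$.

**Legs.** We cut $[0,\nu^*]$ into *legs* at all knots and at some grid points. Every knot off the grid must lie between two legs whose other ends are on the grid:

- a *short* leg of length $a<h$, on the side with the larger σ;
- a *long* leg of length $q+h-a$ on the other side, where $q$ is a positive multiple of $h$.

All other legs are *ordinary*.

**The path.** Set $\mathbf w=\mathbf 0$ on $[0,\nu_*]$. On the first segment set $\mathbf w(\nu)=r(\nu)\mathbf u_0$, where $\mathbf u_0$ is a unit vector. For $\nu>\nu_*$ write $\mathbf u=\mathbf w/r$. Continue along each later leg with the constant velocity

$$
\mathbf v=s\mathbf u+p\mathbf n, \tag{3.2}
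$$

where the right side is evaluated at the left end of the leg, and $\mathbf n$ is a unit vector orthogonal to $\mathbf u$. No $\mathbf n$ is needed if $p=0$. Since

$$
\|\mathbf w(\nu)+\tau\mathbf v\|^2=r^2+2rs\tau+\sigma^2\tau^2=r(\nu+\tau)^2,
$$

the path has norm $r$. Therefore $\|\mathbf v\|=\sigma$ and $\mathbf v^T\mathbf u=s$ throughout the leg. In a curved segment, (3.2) thus defines a unit normal $\mathbf n(\nu)$ along the whole leg, and $\mathbf u'=(p/r)\mathbf n$. By (3.1), for two points of one segment,

$$
\angle(\mathbf u(\nu_1),\mathbf u(\nu_2))\le|\theta(\nu_1)-\theta(\nu_2)|, \tag{3.3}
$$

with equality within a leg.

At each knot off the grid, we require the velocities $\mathbf v_S,\mathbf v_L$ of the short and long legs to satisfy

$$
(\mathbf v_S-\mathbf v_L)^T\mathbf v_L=0. \tag{3.4}
$$

This is automatic if the long leg lies in $[0,\nu_*]$ or in a straight segment. Otherwise both segments are curved. Writing $p^\pm,\mathbf n^\pm$ for the values on the two sides, (3.4) then becomes

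$$
(\mathbf n^-)^T\mathbf n^+=\kappa,\qquad \kappa=\frac{\min(p^-,p^+)}{\max(p^-,p^+)}. \tag{3.5}
$$

At the knot, $\mathbf v_S-\mathbf v_L$ is orthogonal to $\mathbf w$. By (3.4), it is orthogonal to $\mathbf w$ on the entire long leg.

**Atoms.** Each leg receives a vector $\mathbf z$, called its *atom*, and a mass:

| leg | atom | mass |
|---|---|---|
| ordinary | $\mathbf v$ | length of the leg |
| short | $\mathbf v_S$ | $h$ |
| long | $\mathbf v_L+\lambda(\mathbf v_L-\mathbf v_S)$, where $\lambda=(h-a)/q\in(0,1)$ | $q$ |

The masses $q_i$ of the atoms $\mathbf z_i$ are multiples of $h$ and add up to $\nu^*$. The atom of a long leg satisfies

$$
\|\mathbf z\|^2=\|\mathbf v_L\|^2+\lambda^2(\|\mathbf v_S\|^2-\|\mathbf v_L\|^2)\le\|\mathbf v_S\|^2. \tag{3.6}
$$

It remains to choose the normals so that, for every atom $\mathbf z$ and every $\nu>\nu_*$ interior to a leg,

$$
\begin{aligned}
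\mathbf z^T\mathbf u(\nu)&\ge s(\nu)\quad\text{if ν precedes the leg of }\mathbf z,\\
\mathbf z^T\mathbf u(\nu)&\le s(\nu)\quad\text{if ν follows the leg of }\mathbf z.
\end{aligned} \tag{3.7}
$$

**Lemma 4** *Assume (3.4) and (3.7). Take $q_i/h$ positive points at $2\mathbf z_i$ for each $i$, and $l-\nu^*/h$ negative points at the origin. With the linear kernel, this training set has the curve $N$.*

**Proof.** Define weights $t_i(\nu)$, starting from zero. On an ordinary or short leg, the weight of its atom grows at rate one. On a long leg, the weight of its atom grows at rate $1/(1+\lambda)$, and that of the adjacent short leg's atom at rate $\lambda/(1+\lambda)$. These rates produce the velocity $\mathbf v_L$. The long leg has length $q(1+\lambda)$, so the two atoms gain $q$ and $h-a$ on it. Hence

$$
\sum_it_i(\nu)=\nu,\qquad 0\le t_i(\nu)\le q_i,\qquad \sum_it_i(\nu)\mathbf z_i=\mathbf w(\nu).
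$$

Let $\nu>\nu_*$ be interior to a leg. An atom whose weight is growing at ν satisfies $\mathbf z_i^T\mathbf u(\nu)=s(\nu)$. Any other atom has weight $0$ if ν precedes its leg, and weight $q_i$ if ν follows it. So for all $t_i\in[0,q_i]$ with sum ν, (3.7) gives

$$
\mathbf u(\nu)^T\sum_it_i\mathbf z_i=r(\nu)+\sum_i\big(t_i-t_i(\nu)\big)\big(\mathbf z_i^T\mathbf u(\nu)-s(\nu)\big)\ge r(\nu). \tag{3.8}
$$

The training set has $\nu^*/h\le l/2$ positive points, so $\nu_{max}=\nu^*$. Its set $Z(\nu)$ consists of exactly these sums $\sum_it_i\mathbf z_i$. Thus $R(\nu)=r(\nu)$. For $\nu\le\nu_*$ both sides are zero, and continuity covers the ends of legs. Now apply Lemma 2. □

## 4 The Possible Relations Between ν and C

In this section we establish (3.7) in at most three dimensions. We keep $N$ fixed and take $l$ large. Constants in $O(\cdot)$ depend only on $N$.

Let $\sigma_{max}$ be the largest σ. Fix an integer $L\ge1$ such that $\sigma_{max}/L\le p$ on all curved segments. Give each long leg the mass $q=Lh$, so that $\lambda<1/L$, and cut at all grid points not interior to a long leg. Let η be the largest change of θ along one leg. Then $\eta=O(h)$.

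On each curved segment $J$ we keep the path in an oriented plane through the origin. Let ψ be the polar angle of $\mathbf u$ in that plane. Along a leg, ψ changes by the same amount as θ, with a sign that we may choose.

To choose the signs, split $J$ at a cut point nearest its midpoint. In each half, visit the legs from the end of $J$ toward the split, and put $\omega=\psi(\text{end})-\psi$. If $\omega<\eta$ on entering a leg, let ω increase along it. Otherwise let it decrease. In this order of traversal,

$$
0\le\omega\le2\eta,\quad\text{and a leg on which ω decreases is entered with }\omega\ge\eta. \tag{4.1}
$$

The signs depend only on θ, so they can be fixed before the path is drawn. Since $\mathbf u$ is constant on straight segments,

$$
\mathbf u(\nu)=\mathbf u_0+O(h)\quad\text{for all }\nu>\nu_*. \tag{4.2}
$$

The planes will be chosen in Lemmas 7 and 8. The next two lemmas hold for any choice satisfying (3.4).

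**Lemma 5** *Condition (3.7) holds if ν and the leg of $\mathbf z$ lie in the same segment. It extends to the ends of that segment.*

**Proof.** On a straight segment $\mathbf u$ and $s$ are constant, so equality holds. On a curved segment, let $\mathbf v$ be the velocity of the leg and $\nu_1$ a point of it. The vector $\mathbf z-\mathbf v$ is orthogonal to $\mathbf v$ and $\mathbf w(\nu_1)$, hence to the plane of the segment. So we may replace $\mathbf z$ by $\mathbf v$.

We have $\angle(\mathbf v,\mathbf u(\nu_1))=\theta(\nu_1)$, and θ is decreasing. By (3.3) and the triangle inequality for angles, $\angle(\mathbf v,\mathbf u(\nu))$ is at most $\theta(\nu)$ for $\nu<\nu_1$ and at least $\theta(\nu)$ for $\nu>\nu_1$. Since $\|\mathbf v\|=\sigma$ and $s=\sigma\cos\theta$, this is (3.7). □

**Lemma 6** *For large $l$, a pair $(\mathbf z,\nu)$ can violate (3.7) only if all of the following hold.*

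1. *The point ν lies in a curved segment $J$, and the leg of $\mathbf z$ lies in another segment $\tilde J$.*
2. *At the ends of $J$ and $\tilde J$ that face each other, $s$ has a common value $s_0$ and $\mathbf u$ a common value $\bar{\mathbf u}$. All segments between them are straight.*
3. *The point ν lies in the facing half of $J$. If $\tilde J$ is curved, the leg lies in its facing half. If the leg is long, then $s=s_0$ at its knot off the grid.*

*Let $p,\mathbf n$ be the values at the facing end of $J$, and let $M$ be a constant. For large $l$, such a pair satisfies (3.7) whenever*

$$
|\mathbf z^T\mathbf n|\le p+M\,|\mathbf z^T\bar{\mathbf u}-s_0|. \tag{4.3}
$$

**Proof.** Atoms of legs in $[0,\nu_*]$ are nonpositive multiples of $\mathbf u_0$, so they satisfy (3.7) by (4.2). For any other atom, (3.6) and (4.2) give $\mathbf z^T\mathbf u(\nu)=s(\nu_1)+O(h)$ for every $\nu_1$ in its leg. As $s$ is monotone, a violation forces $s(\nu)=s(\nu_1)+O(h)$ for all these $\nu_1$.

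By Lemma 5 the two segments differ. The one-sided values of $s$ at knots form a finite set independent of $l$. Hence, for large $l$, the values at the facing ends coincide, and so does the value at the knot of a long leg. Between the facing ends $s$ is then constant, and so is $\mathbf u$. On curved segments $s'$ is bounded away from zero, which gives the statements about halves.

Lemma 5 at the facing end of $\tilde J$ gives $\mathbf z^T\bar{\mathbf u}\le s_0$ if $J$ follows $\tilde J$, and $\mathbf z^T\bar{\mathbf u}\ge s_0$ if $J$ precedes it. If $J$ is straight, this is already (3.7). This proves 1–3.

For the last claim, write $\mathbf u(\nu)=\bar{\mathbf u}\cos\delta+\mathbf n\sin\delta$, where $\delta=O(h)$. If $J$ follows $\tilde J$, then (3.3) gives

$$
s(\nu)\ge s_0\cos\delta+p|\sin\delta|.
$$

By (4.3), the right side is at least $\mathbf z^T\mathbf u(\nu)$ as soon as $M|\tan\delta|\le1$. If $J$ precedes $\tilde J$, we get in the same way $s(\nu)\le s_0\cos\delta-p|\sin\delta|\le\mathbf z^T\mathbf u(\nu)$. □

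**Lemma 7** *For large $l$, the planes can be chosen in $\mathbb R^3$ so that (3.4) and (3.7) hold.*

**Proof.** Call two curved segments successive if no curved segment lies between them. Their facing ends have the same $\mathbf u$. We impose (3.5) at these ends for every successive pair, whether or not the segments are adjacent. Because $\mathbf u^\perp$ has dimension two, a suitable $\mathbf n^+$ exists. The plane of the later segment is the span of $\mathbf u$ and $\mathbf n^+$, oriented to agree with the sign of its first leg. The first plane is any plane containing $\mathbf u_0$. This gives (3.4).

We verify (4.3) for the pairs of Lemma 6. Tildes denote values at the facing end of $\tilde J$.

First suppose that the leg of $\mathbf z$ is not long. If $\tilde J$ is straight, then $\mathbf z=s_0\bar{\mathbf u}$ and $\mathbf z^T\mathbf n=0$. If $\tilde J$ is curved, then $\mathbf z$ has norm $\tilde\sigma$ and lies in the span of $\bar{\mathbf u}$ and $\tilde{\mathbf n}$. Hence $(\mathbf z^T\tilde{\mathbf n})^2-\tilde p^2=s_0^2-(\mathbf z^T\bar{\mathbf u})^2$, and

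$$
|\mathbf z^T\tilde{\mathbf n}|\le\tilde p+\frac{2\tilde\sigma}{\tilde p}\,|\mathbf z^T\bar{\mathbf u}-s_0|.
$$

Now $|\mathbf z^T\mathbf n|=\kappa|\mathbf z^T\tilde{\mathbf n}|$, where $\kappa\le1$ and $\kappa\tilde p\le p$. So (4.3) holds with $M=2L$.

Next suppose that the leg is long. Since $s=s_0$ at its knot, $\mathbf u=\bar{\mathbf u}$ there and $\mathbf z^T\bar{\mathbf u}=s_0$. The adjacent short leg has the larger $p$, so it lies in a curved segment $J_1$. If $J_1=J$, then (3.6) gives $(\mathbf z^T\mathbf n)^2\le\|\mathbf z\|^2-s_0^2\le p^2$.

If $J_1\ne J$, then $s$ takes the value $s_0$ on the three distinct segments $J,\tilde J,J_1$. The middle one must be straight, so it is $\tilde J$, and $J,J_1$ are successive. With $p_1,\mathbf n_1$ the values of $J_1$ at the knot, we have $\mathbf z=s_0\bar{\mathbf u}-\lambda p_1\mathbf n_1$. Thus $|\mathbf z^T\mathbf n|\le\kappa p_1\le p$. □

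**Lemma 8** *Suppose that every knot shared by two curved segments lies on the grid. For large $l$, (3.4) and (3.7) hold when all planes are taken to be $\mathbb R^2$ with one fixed orientation.*

**Proof.** Every long leg now lies in $[0,\nu_*]$ or in a straight segment, so (3.4) holds. Consider a pair from Lemma 6. If $\tilde J$ is straight, the component of $\mathbf z$ orthogonal to $\bar{\mathbf u}$ has norm at most $\sigma_{max}/L\le p$. This gives (4.3).

If $\tilde J$ is curved, then $\mathbf z$ is the velocity of its leg. Let $\tilde\theta>0$ be the value of θ at the facing end of $\tilde J$, so that $\|\mathbf z\|\cos\tilde\theta=s_0$. Take $l$ so large that $4\eta<\tilde\theta$, and measure polar angles from $\bar{\mathbf u}$. By (4.1), the angle of $\mathbf u(\nu)$ lies in $[-2\eta,0]$.

Let $\omega_1,\theta_1$ be the values at the end of the leg nearer to $J$. The angle of $\mathbf z$ is $-\omega_1\pm\theta_1$, with the plus sign when ψ increases with ν on the leg.

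Suppose that $\tilde J$ precedes $J$. Then $\theta_1\ge\tilde\theta+\omega_1$ by (3.3). With the plus sign, the angle of $\mathbf z$ is at least $\tilde\theta$. With the minus sign, (4.1) gives $\omega_1\ge\eta$, so the angle is at most $-\tilde\theta-2\eta$. The two polar angles differ by less than π, so in both cases $\angle(\mathbf z,\mathbf u(\nu))\ge\tilde\theta$. Hence $\mathbf z^T\mathbf u(\nu)\le s_0\le s(\nu)$.

Suppose that $\tilde J$ follows $J$. Then $0\le\theta_1\le\tilde\theta-\omega_1$. With the minus sign, the angle of $\mathbf z$ lies in $[-\tilde\theta,0]$. With the plus sign, (4.1) gives $\omega_1\ge\eta$, so the angle lies in $[-2\eta,\tilde\theta-2\eta]$. In both cases $\angle(\mathbf z,\mathbf u(\nu))\le\tilde\theta$. Hence $\mathbf z^T\mathbf u(\nu)\ge s_0\ge s(\nu)$. □

The main theorem follows.

**Theorem 1** *Let $N$ be a real function on $(0,\infty)$.*

*(a) $N$ is the curve of some training set and kernel if and only if it is admissible. In that case it is the curve of a training set in $\mathbb R^3$ with the linear kernel.*

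*(b) $N$ is a curve for the linear kernel in $\mathbb R^2$ if and only if it is admissible and $N(\rho_k)$ is rational whenever pieces $k$ and $k+1$ are both curved.*

*(c) $N$ is a curve for the linear kernel in $\mathbb R$ if and only if it is admissible and has no curved piece.*

*When the respective condition holds and $l$ is sufficiently large, a realization with exactly $l$ points exists if and only if all values required to be rational are multiples of $2/l$.*

**Proof.** Necessity, including the condition on $l$, follows from Lemmas 2 and 3. Constant functions were treated at the start of Section 3. For the others, sufficiency in (a) follows from Lemmas 4 and 7, and in (b) from Lemmas 4 and 8. If no piece is curved, all atoms are multiples of $\mathbf u_0$, which gives (c). □

Multiplying the kernel by $c>0$ replaces $N(\rho)$ by $N(\rho/c)$. The factor $l$ in $\rho=1/(Cl)$ can therefore be absorbed, and a function $\nu(C)$ relates the two classifiers on some training set exactly when $t\mapsto\nu(1/t)$ is admissible.

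The first corollary replaces the continuity proved by Chang and Lin with a bound independent of the data.

**Corollary 1** *Let $\nu(C)=N(1/(Cl))$ for a training set. Then $C(\nu(C)-\nu_*)$ is nondecreasing in $C$. In particular,*

$$
(C_1/C_2)\,\nu(C_1)\le\nu(C_2)\le\nu(C_1)\quad\text{for }C_1<C_2 .
$$

**Proof.** On piece $k$ we have $(N(\rho)-\nu_*)/\rho=B_k+(A_k-\nu_*)/\rho$, so it suffices to show $A_k\ge\nu_*$. This is clear for flat pieces. Inside any other piece, put $\nu=N(\rho)$. Convexity and $r(\nu_*)=0$ give $r\le s\cdot(\nu-\nu_*)$. Thus $\rho=rs\le(\nu-\nu_*)/B_k$, which says $A_k\ge\nu_*$. □

The second shows that the differences between dimensions disappear if an error of $2/l$ is allowed.

**Corollary 2** *Let $N$ be a candidate with all $S_k\ge0$, and let $l\ge2/\nu^*$. There are $l$ labeled points on the line whose curve for the linear kernel is uniformly within $2/l$ of $N$.*

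**Proof.** Put $n=\lfloor\nu^*/h\rfloor$. Take positive points at $2(r(ih)-r((i-1)h))/h$ for $i=1,\dots,n$, and $l-n$ negative points at zero. The positive points form a nonnegative nondecreasing sequence, so $R$ is the linear interpolant of $r$ on the grid in $[0,nh]$. Thus $R\ge r$, with equality at grid points. By Lemma 1, the convex function $r^2/2-\rho\nu$ is minimized only at $N(\rho)$. So the minimizer of $R^2/2-\rho\nu$ is at least every grid point of $[0,nh]$ that is $\le N(\rho)$, and at most every one that is $\ge N(\rho)$. □

We give three examples. The function $\min\{\max(\rho,3\rho-\frac12),1\}$ has all the properties of $N$ quoted from Chang and Lin in Section 1. However, $S_2=-1/8$, so no training set produces it.

Next consider the four-point example in (Chang and Lin 2001, Section 2). Summing the dual solutions listed there gives the pieces $8\rho$, $\frac12$, $\frac13+\frac89\rho$ and $1$, with breakpoints $\frac1{16},\frac3{16},\frac34$. Here $(S_2,S_3,S_4)=(\frac1{32},0,\frac12)$. The slope $8/9$ is therefore the largest that any training set can have after these first two pieces.

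Finally, for $\frac38<c<\frac58$ let

$$
N(\rho)=\min\{4\rho,\ 2\rho+\tfrac14,\ \rho+c,\ 1\}.
$$

Its slopes decrease, so it is admissible. Its second and third pieces are curved and meet at the value $2c-\frac14$. It always occurs in $\mathbb R^3$ and never in $\mathbb R$, and it occurs in $\mathbb R^2$ exactly when $c$ is rational. The dimension in Theorem 1(a) is thus the smallest possible.

## 5 Positive Definite Kernel Matrices

For the RBF kernel and distinct training vectors, $\mathbf Q$ is positive definite (Micchelli 1986). We now show that Lemma 3(c) lists all the additional restrictions for such $\mathbf Q$. With more dimensions available, we also obtain an explicit sample size.

Assume that $N$ is admissible, $\nu_*=0$, and $S_k>0$ for $k\ge2$. Then every segment after the first is curved. Assume also that the flat values lie on the grid and that distinct knots are at least $3h$ apart.

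Make the first segment a single leg. Beyond it, cut at all knots and grid points, except that for each knot off the grid we omit the nearest grid point on the side with the smaller σ. The spacing of the knots ensures that these legs meet the requirements of Section 3. If the first segment ends off the grid, it is the long leg at that knot.

A *block* is either an ordinary leg or the two legs at a knot off the grid. At the start of each block after the first, take for $\mathbf n$ a new unit vector, orthogonal to all vectors used so far. At a knot off the grid take

$$
\mathbf n^+=\kappa\mathbf n^-+\sqrt{1-\kappa^2}\,\mathbf n_{new},
$$

with another new unit vector. Here $\kappa<1$ is given by (3.5), and $\kappa=0$ in the first block. Then (3.4) holds.

**Lemma 9** *The resulting atoms are linearly independent and satisfy (3.7). Moreover,*

$$
\mathbf u(\nu_1)^T\mathbf u(\nu_2)\ge s(\nu_1)/s(\nu_2)\quad\text{for }0<\nu_1<\nu_2\le\nu^*. \tag{5.1}
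$$

**Proof.** Each velocity adds a dimension, and the atoms of a block span the same space as its velocities. This gives independence.

Let $\nu_b$ be a boundary between blocks, $\mathbf u_b=\mathbf u(\nu_b)$, and $V$ the span of the earlier velocities. All later velocities, atoms and directions lie in $\mathbb R\mathbf u_b+V^\perp$. If $\mathbf g$ is one of them and $\mathbf f\in V$, then

$$
\mathbf f^T\mathbf g=(\mathbf f^T\mathbf u_b)(\mathbf u_b^T\mathbf g). \tag{5.2}
$$

By (5.2) and the monotonicity of $s$, it suffices to prove (5.1) within a block. There $P=rs$, with one-sided values at the ends. Put $\boldsymbol\beta=\mathbf u/s=\mathbf w/P$, and use subscripts for values at $\nu_1,\nu_2$. Then (5.1) reads $\boldsymbol\beta_1^T\boldsymbol\beta_2\ge\|\boldsymbol\beta_2\|^2$. Within one leg, with $\Delta=\nu_2-\nu_1$, we have $\mathbf w_1=\mathbf w_2-\Delta\mathbf v$ and $P_1=P_2-\sigma^2\Delta$. Hence

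$$
\boldsymbol\beta_1^T\boldsymbol\beta_2-\|\boldsymbol\beta_2\|^2=\frac{\Delta\,r_2^2\,p_2^2}{P_1P_2^2}\ge0 .
$$

In a block of two legs, $\mathbf v_S^T\boldsymbol\beta=1$ throughout. So the inequality is unchanged if $\boldsymbol\beta$ is replaced by its component $\boldsymbol\xi$ orthogonal to $\mathbf v_S$. On the short leg, $\boldsymbol\xi$ is a fixed vector divided by the increasing function $P$. Let $\hat{\boldsymbol\xi}$ be its value at the knot, and let $\nu_1,\nu_2$ lie on different legs. If the short leg comes first, then $\boldsymbol\xi_1=t\hat{\boldsymbol\xi}$ with $t\ge1$, and $\boldsymbol\xi_1^T\boldsymbol\xi_2\ge t\|\boldsymbol\xi_2\|^2\ge\|\boldsymbol\xi_2\|^2$. If it comes second, then $\boldsymbol\xi_2=t\hat{\boldsymbol\xi}$ with $0<t\le1$, and $\boldsymbol\xi_1^T\boldsymbol\xi_2\ge t\|\hat{\boldsymbol\xi}\|^2\ge\|\boldsymbol\xi_2\|^2$. This proves (5.1).

Within a block, (3.7) is an equality except for the atom $\mathbf z$ of a long leg at points of the short leg. If $\hat\nu$ is the knot, (3.4) gives at those points

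$$
\mathbf z^T\mathbf w(\nu)-P(\nu)=(1+\lambda)(\hat\nu-\nu)\big(\|\mathbf v_S\|^2-\|\mathbf v_L\|^2\big),
$$

which has the required sign.

If the block of $\mathbf z$ starts at $\nu_b>\nu$, then (5.1) and (5.2) give

$$
\mathbf z^T\mathbf u(\nu)=(\mathbf z^T\mathbf u_b)(\mathbf u_b^T\mathbf u(\nu))\ge s(\nu_b+)\,\frac{s(\nu)}{s(\nu_b-)}\ge s(\nu).
$$

If it ends at $\nu_b<\nu$, then $\mathbf z^T\mathbf u_b\le s(\nu_b-)$ and $0<\mathbf u_b^T\mathbf u(\nu)\le1$. By (5.2), $\mathbf z^T\mathbf u(\nu)\le s(\nu_b-)\le s(\nu)$. □

**Theorem 2** *A function $N$ is the curve of a training set with positive definite $\mathbf Q$ if and only if it is admissible, $\nu_*=0$, and $S_k>0$ for all $k\ge2$. Any $l$ can be used for which the flat values are multiples of $2/l$ and distinct knots are at least $6/l$ apart. For such an $l$ and every sufficiently large $c$, the kernel can be taken to be $c\,e^{-\|\mathbf x-\mathbf x'\|^2}$, with distinct training vectors in $\mathbb R^{l-1}$.*

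**Proof.** Necessity follows from Lemmas 2 and 3(c). For sufficiency, take the atoms of Lemma 9. All have mass $h$ except the first one, $\mathbf z$, which has mass $jh$ for some $j$. Replace it by $j$ atoms $\mathbf z+\boldsymbol\zeta_i$ of mass $h$. Here the $\boldsymbol\zeta_i$ are affinely independent, have sum zero, and are orthogonal to all previous vectors. Sharing the weight of $\mathbf z$ equally among them leaves $\mathbf w(\nu)$ and (3.8) unchanged. We now have $n=\nu^*/h$ linearly independent atoms $\mathbf z_i$ of mass $h$.

Put $\mathbf z_\infty=s(\nu^*)\mathbf u(\nu^*)$. By (5.1), $\mathbf z_\infty^T\mathbf u(\nu)\ge s(\nu)$. So (3.8) remains true if copies of $\mathbf z_\infty$ are added to the atoms, with $t_i(\nu)=0$ for these copies. Define $l$ feature vectors by

$$
\begin{aligned}
&\sqrt2\,(\mathbf z_i,\mathbf 0,\mathbf 0), &&i=1,\dots,n, &&\text{with label }1,\\
-&\sqrt2\,(\mathbf 0,\mathbf z_i,\mathbf 0), &&i=1,\dots,n, &&\text{with label }-1,\\
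-&\sqrt2\,(\mathbf 0,\mathbf z_\infty,\mathbf f_i), &&i=1,\dots,l-2n, &&\text{with label }-1,
\end{aligned}
$$

where the $\mathbf f_i$ are orthonormal. These vectors are linearly independent, and $\nu_{max}=\nu^*$.

Apply (3.8) to each class with $t_i=2\alpha_i$. For ν interior to a leg, every point of $Z(\nu)$ has inner product at least $r(\nu)$ with the unit vector $(\mathbf u(\nu),\mathbf u(\nu),\mathbf 0)/\sqrt2$. Also, $Z(\nu)$ contains $(\mathbf w(\nu),\mathbf w(\nu),\mathbf 0)/\sqrt2$, which has norm $r(\nu)$. By continuity $R=r$ everywhere, so the curve is $N$.

For the last claim, we use an exact form of the observation that a nearly constant RBF kernel acts like a linear one (Keerthi and Lin 2003; Ikeda 2006). Call the above vectors $\boldsymbol\phi_i$, and put

$$
d_{ij}=\|\boldsymbol\phi_i-\boldsymbol\phi_j\|^2,\qquad \delta_{ij}=-\log\big(1-d_{ij}/(2c)\big).
$$

Let $G_{ij}=(\delta_{il}+\delta_{jl}-\delta_{ij})/2$ for $i,j<l$. As $c\to\infty$, the matrix $2c\,\mathbf G$ tends to the Gram matrix of the vectors $\boldsymbol\phi_i-\boldsymbol\phi_l$, which is positive definite. So for large $c$, $\mathbf G$ is the Gram matrix of independent vectors $\mathbf x_1,\dots,\mathbf x_{l-1}\in\mathbb R^{l-1}$. With $\mathbf x_l=\mathbf 0$ we get $\|\mathbf x_i-\mathbf x_j\|^2=\delta_{ij}$, and the kernel values are $c-d_{ij}/2$. Whenever $\mathbf y^T\boldsymbol\alpha=0$,

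$$
\sum_{i,j}\alpha_i\alpha_jy_iy_j\,(c-d_{ij}/2)=\Big\|\sum_i\alpha_iy_i\boldsymbol\phi_i\Big\|^2 .
$$

The objective of $(D'_C)$ is thus unchanged on its feasible set, and so is the curve. □

## 6 Discussions and Conclusions

Theorem 1 turns the relation of Chang and Lin into a necessary and sufficient condition. Every property of the function $\nu(C)$ that holds for all training sets is a consequence of Definition 1. Nonlinear kernels and dimensions above three produce no new curves. A positive definite kernel matrix requires only that $\nu_*=0$ and that the inequalities $S_k\ge0$, $k\ge2$, be strict.

Several questions remain. We have not determined the smallest number of points that realizes a given curve. The low-dimensional constructions use repeated points, and requiring distinct points might reduce the set of curves. For the RBF kernel, our realization uses a large factor $c$, which amounts to rescaling $C$, and a dimension that grows with $l$. We do not know which curves occur when that factor and the input dimension are fixed.
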